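\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Finite-Batch Optima in Contrastive Learning:\\ From Uniformity to Information Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does a contrastive loss with a finite batch spread representations over the sphere? The uniform distribution is optimal in the limit of infinitely many negatives, but training minimises the expected loss at a finite batch size. We study the exact minimisers of this expectation for InfoNCE, SimCLR, DCL and DHEL, with batch size and temperature fixed and the dimension $d$ large. We prove that they undergo \emph{information collapse}: at any fixed resolution, the whole support of every minimiser can be described with $d^{o(1)}$ bits, whereas the uniform distribution needs $\Theta(d)$. We also find the exact order of the optimal loss. Outside a countable set of temperatures it lies $\Theta(d^{-\ell})$ below the loss of the uniform distribution, for an explicit integer $\ell$ that grows like half the binary logarithm of the batch size. The rescaled similarities of every minimiser match the first $2\ell-1$ Gaussian moments and miss the next one, and a constant fraction of its mass lies in $\Theta(d^{\ell})$ caps. Consequently, losses with identical mini-batch and asymptotic optima can have no optimum in common at a finite batch size.
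\end{abstract}

\section{Introduction}

Contrastive learning (CL) is usually explained by two properties. Positive pairs are \emph{aligned}, and representations are \emph{uniform} on the sphere, so that they retain as much information as the sphere can hold \citep{wang}. The theorem behind this explanation concerns an infinite batch.

\citet{koromilas} distinguish three versions of a contrastive objective: the loss of one mini-batch, its expectation, and the limit of the expectation as the batch size $M$ grows. They show that InfoNCE \citep{oord}, SimCLR \citep{chen}, DCL \citep{yeh} and their own DHEL have the same optima in the first version (when $M\le d+1$) and in the third. The second version is the one that stochastic gradient descent optimises. They leave its optima open, together with the question of whether the four losses share them.

This paper addresses both questions in high dimension, for arbitrary fixed $M$ and temperature $\tau$. The answer differs sharply from the infinite-batch picture. \emph{An optimal distribution imitates finitely many moments of the uniform one while using a vanishing fraction of the information capacity of the sphere.}

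Two features make the problem hard. The expected loss is a non-convex $M$-body energy, so results on pair energies do not apply directly. Moreover, there is no candidate minimiser to verify, and we must constrain a support about which nothing is known in advance. We do so by showing that any super-polynomially large set of nearly orthogonal vectors carries approximate entire curves. On such a curve, the second-order optimality condition contradicts Picard's theorem.

The contributions are the following.
\begin{itemize}
\item For all four losses, the support of every minimiser has metric entropy $d^{o(1)}$ (Theorem~\ref{thm:collapse}).
\item We determine, up to constant factors, how much the optimum gains over the uniform distribution and how many clusters it forms (Theorem~\ref{thm:sharp}).
\item DCL and DHEL always have the same minimisers. At low temperature and in high dimension, no two of InfoNCE, SimCLR and DCL share one (Corollary~\ref{cor:separate}).
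\end{itemize}

\section{Related Work}

\noindent\textbf{Optima of CL Objectives.} \citet{wang} identified the minimisers of the infinite-batch loss; see \citet{zhao} for a recent proof of uniqueness. For one batch of at most $d+1$ pairs the regular simplex is optimal \citep{lu,koromilas}, and \citet{alcala} treat the zero-temperature cross-entropy problem for up to $2d$ points. \citet{lee} study how mini-batching affects the similarities of learned embeddings. The closest result on expected losses concerns kernel contrastive learning (KCL), whose expectation does not depend on $M$ and, for suitable kernels, is minimised by the uniform distribution \citep{koromilas}. The supplement of \citet{wang} claims the same optimum for InfoNCE with a single negative. Theorem~\ref{thm:collapse} shows that this fails in high dimension.

\medskip\noindent\textbf{Supports of Energy Minimisers.} A pair kernel is conditionally positive semidefinite on the support of a minimiser. \citet{bilyk} use this principle on the sphere, and also prove that minimisers for analytic kernels that are not positive definite up to a constant have supports with empty interior. Discreteness results are known for mildly repulsive potentials \citep{carrillo} and for certain algebraic ones \citep{park}. We start from the same principle. Empty interior and finiteness alone do not restrict covering numbers at a fixed scale, which are our subject.

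\medskip\noindent\textbf{Entropy Methods \& Codes.} Conditioning until entropy increments stabilise is the pinning idea used by \citet{raghavendra} and, for quantum states, by \citet{brandao}. We combine it with the relative modular operator of \citet{petz} and the resolvent remainder of \citet{carlen}. Our low-loss distributions use BCH codes, following their use in cubature by \citet{kuperberg}, and the construction of pseudorandom graphs without short odd cycles by \citet{alon} and \citet{alonkahale}.

\section{Preliminaries and Notation}

\noindent\textbf{Contrastive Learning setup.} An encoder maps a positive pair to $(u,v)\in\Sph\times\Sph$. The law $P$ of this pair has equal marginals, denoted $\mu$. Put $\beta=1/\tau$ and $n=M-1$, and let $(u_j,v_j)$, $1\le j\le n$, be independent copies of $(u,v)$. The expected losses are
\begin{align*}
L_{\rm InfoNCE}&=\E\log\Big(1+\sum_j e^{\beta u^\top(v_j-v)}\Big),\qquad
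L_{\rm DHEL}=\E\log\sum_j e^{\beta u^\top(u_j-v)},\\
L_{\rm SimCLR}&=\E\log\Big(1+\sum_j \big(e^{\beta u^\top(u_j-v)}+e^{\beta u^\top(v_j-v)}\big)\Big),
\end{align*}
and $L_{\rm DCL}$ is $L_{\rm SimCLR}$ without the summand $1$. We minimise over all $P$ with equal marginals. This is equivalent to minimising over measurable encoders whenever the two views determine a common real variable with an atomless law, since then every aligned $P$ is realisable.

We assume $M\ge2$ for InfoNCE and SimCLR, and $M\ge3$ for DCL and DHEL. In the excluded case every aligned distribution with mean zero is optimal.

\medskip\noindent\textbf{Similarities.} Let $\sigma$ be the uniform distribution on $\Sph$. For independent $u,u'\sim\mu$ write $T=u^\top u'$, and set $m_j=\E_\sigma T^j$. Expanding the square gives
\begin{equation}\label{eq:defect}
D_j(\mu):=\E_\mu T^j-m_j=\big\|\E_\mu u^{\otimes j}-\E_\sigma u^{\otimes j}\big\|^2\ge0 .
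\end{equation}
Recall that $m_{2j}\sim(2j-1)!!\,d^{-j}$ and that odd moments vanish. Unless stated otherwise, asymptotic notation refers to $d\to\infty$, and constants may depend on the loss, $M$ and $\tau$.

\section{Information Collapse of the Expected Loss}

\noindent\textbf{Reduction to one functional.} Let $c=e^\beta$ for InfoNCE, $c=e^\beta/2$ for SimCLR, and $c=0$ for DCL and DHEL. With $u,u_1,\dots,u_n$ independent of law $\mu$, define
\begin{equation}\label{eq:F}
F(\mu)=\E\log\Big(c+\sum_{j=1}^n e^{\beta u^\top u_j}\Big).
\end{equation}

\begin{proposition}\label{prop:align}
The expected loss has minimisers. They are exactly the laws for which $u=v$ almost surely and $\mu$ minimises $F$.
\end{proposition}

From now on a \emph{minimiser} means a minimiser of $F$. Alignment survives at finite batch size. Our main result, proved in Appendices~\ref{app:curves} and~\ref{app:collapse}, describes what happens to uniformity.

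\begin{theorem}\label{thm:collapse}
Fix any of the four losses, the batch size $M$, the temperature $\tau>0$, and $\varepsilon,\delta>0$. For all sufficiently large $d$, the \textbf{entire support of every minimiser} can be covered by $\exp(d^{\delta})$ Euclidean balls of radius $\varepsilon$.
\end{theorem}

For $\varepsilon<1$, covering even half of the mass of $\sigma$ takes $e^{\Omega(d)}$ such balls. The theorem also has a geometric form.

\begin{corollary}\label{cor:JL}
In the setting of Theorem~\ref{thm:collapse}, for large $d$, the support of every minimiser can be mapped into a Euclidean space of dimension at most $d^\delta$ so that \textbf{every} pairwise distance changes by at most $\varepsilon$.
\end{corollary}

\noindent\textbf{Why does the support collapse?} In high dimension a typical negative is almost orthogonal to the anchor. One negative at similarity $t$ therefore has the effective potential
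\begin{equation}\label{eq:g}
g(t)=\log(w+e^{\beta t}),\qquad w=c+M-2>0 .
\end{equation}
Optimality forces $g(x^\top x')$ to be almost conditionally positive semidefinite on the support. If the support were large, we could continue this kernel analytically and obtain entire functions $\phi$ and $h$, with $\phi$ nonconstant and $e^{h}=w+e^{\beta\phi}$. Then $\phi$ would omit infinitely many values, which is impossible. The argument needs only $w>0$.

\section{Separating Contrastive Loss Variants}

\noindent\textbf{The order of a loss.} Write $g(t)=\sum_j g_jt^j$ near $0$, and let $R_k(t)=g(t)-\sum_{j\le k}g_jt^j$. Define
\begin{equation}\label{eq:order}
k^*=\min\{k\ge1: R_k(1)<0\},\qquad \ell=\lfloor k^*/2\rfloor .
\end{equation}
Thus $k^*$ is the first degree at which the Taylor polynomial overestimates the cost of two coinciding representations. We call $\ell$ the \emph{order} of the loss, and we call $\tau$ \emph{regular} if $R_k(1)\neq0$ for all $k\ge1$. Appendix~\ref{app:order} shows that $2\le k^*<\infty$ and that only countably many temperatures are not regular.

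\begin{theorem}\label{thm:sharp}
Fix any of the four losses, $M$, and a regular $\tau$. As $d\to\infty$, the following hold uniformly over minimisers $\mu$.
\begin{enumerate}
\item[(1)] \textbf{Optimal value.} $F(\sigma)-F(\mu)=\Theta(d^{-\ell})$.
\item[(2)] \textbf{Moments.} $D_j(\mu)=O(d^{-\ell})$ for all $j\ge1$. The laws of $\sqrt d\,T$ are tight. Each of their weak limits has the first $2\ell-1$ moments of $N(0,1)$ and a strictly smaller moment of order $2\ell$.
\item[(3)] \textbf{Clusters.} There are $\theta,p\in(0,1)$, independent of $d$, such that $\Prob_\mu(|T|>\theta)=\Theta(d^{-\ell})$, and the least number of caps $\{u:x^\top u\ge\theta\}$, $x\in\Sph$, that cover $\mu$-mass $p$ is $\Theta(d^{\ell})$. The lower bound on the number of caps holds for all fixed $\theta,p\in(0,1)$.
\end{enumerate}
\end{theorem}

Under $\sigma$, the probability in (3) is exponentially small in $d$. The proof is in Appendices~\ref{app:codes} and~\ref{app:sharp}. It remains to see how the order depends on the hyperparameters.

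\begin{proposition}\label{prop:order}
(1) For fixed $\tau$ and $M\to\infty$, all four losses have $k^*=\log_2M+O(1)$.

(2) For fixed $M$ and $\tau\to0$, DCL and DHEL eventually have $k^*=2$, while InfoNCE and SimCLR have $k^*=\beta+(z+o(1))\sqrt\beta$. Here $z$ is the standard normal quantile of $\log2$ for InfoNCE and of $\frac12\log3$ for SimCLR.
\end{proposition}

Losses of different order have no common minimiser for large $d$, by parts (2) and (3) of Theorem~\ref{thm:sharp} and Markov's inequality. Together with Propositions~\ref{prop:align} and~\ref{prop:order}, this gives:

\begin{corollary}\label{cor:separate}
DCL and DHEL have the \textbf{same minimisers} for all $M,\tau,d$. For each $M\ge3$, each sufficiently small $\tau$ outside a countable set, and all large $d$, \textbf{no two} of InfoNCE, SimCLR and DCL have a common minimiser.
\end{corollary}

\begin{table}[h]
\centering
\caption{Minimisers of the expected loss at fixed $M$ and regular $\tau$, as $d\to\infty$. The KCL column (Gaussian kernel) follows from \citet{koromilas}.}
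\medskip
\begin{tabular}{lcc}
\toprule
 & InfoNCE, SimCLR, DCL, DHEL & KCL\\
\midrule
Bits at a fixed resolution $\varepsilon<1$ & between $\ell\log_2 d-O(1)$ and $d^{o(1)}$ & $\Theta(d)$\\
Gain over $\sigma$ & $\Theta(d^{-\ell})$ & $0$\\
Gaussian moments of $\sqrt d\,T$ & first $2\ell-1$, not the next & all\\
$\Prob(|T|>\theta)$ & $\Theta(d^{-\ell})$ & $e^{-\Theta(d)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

\noindent\textbf{Information collapse vs dimensionality collapse.} Dimensionality collapse is diagnosed from the spectrum of $\Sigma=\E\,uu^\top$ \citep{jing}. When $\ell\ge2$, Theorem~\ref{thm:sharp} gives $\|d\Sigma-I\|_F^2=d^2D_2=O(1)$, so minimisers have rank $d-O(1)$ and an almost flat spectrum. Rank metrics therefore miss the collapse in Corollary~\ref{cor:JL}. The Wasserstein distance between similarity distributions, proposed by \citet{koromilas}, does separate minimisers from $\sigma$. By part (2) it is $\Theta(d^{-1/2})$, the scale of the similarities themselves.

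\medskip\noindent\textbf{Batch size dependence.} For large batches, doubling $M$ enforces about one more moment, and quadrupling it multiplies the number of clusters by about $d$. The familiar $\log M$ ceiling on the InfoNCE estimate of mutual information \citep{oord} limits what the loss can certify. Theorem~\ref{thm:collapse} limits what its optimal representations contain at a fixed resolution.

\medskip\noindent\textbf{Limitations.} The batch size is fixed while $d$ grows, and the proof of Theorem~\ref{thm:collapse} gives no explicit threshold for $d$. We do not know whether its bound can be improved to a polynomial number of balls. The results concern exact optima with unrestricted encoders. Since the gain $d^{-\ell}$ can be very small, a trained network may remain close to uniform, and we make no claim about training dynamics or downstream accuracy.

\section{Conclusion}

At a fixed batch size and in high dimension, InfoNCE-type losses enforce alignment and finitely many moments of the uniform distribution. Beyond those moments they favour clustering, and their minimisers carry only $d^{o(1)}$ bits at any fixed resolution. One explicit integer governs the optimal value, the matched moments and the number of clusters, and it distinguishes losses that agree in both the mini-batch and the asymptotic analysis.

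\appendix

\section{Additional Preliminaries and Notations}

\noindent\textbf{Anchor potentials.} For a law $\mu$, let $\omega(\mu)=\|\E_\mu uu^\top\|_{\rm op}\ge1/d$. For $x\in\Sph$ put
\[
G_x(t)=\E\log(W_x+e^{\beta t}),\qquad W_x=c+\sum_{j=1}^{n-1}e^{\beta x^\top u_j},
\]
where the $u_j$ are independent of law $\mu$. When $\mu=\sigma$ this function does not depend on $x$, and we call it $\bar G$. We write $\phi_s(t)=\exp(-se^{\beta t})$ and use the identity
\begin{equation}\label{eq:frullani}
\log a=\int_0^\infty(e^{-s}-e^{-sa})\frac{ds}{s},\qquad a>0.
\end{equation}

\noindent\textbf{Kernels.} A finite set $X$ carries the uniform probability measure. A kernel $A$ on $X$ acts on $L^2(X)$ by $Af(x)=\E_{x'}A(x,x')f(x')$, and $\|A\|_1$ is the trace norm of this operator. Operators on $L^2(X)$ act coordinatewise on vector-valued functions. Inner products are linear in the second argument. A symmetric kernel is \emph{conditionally positive semidefinite} if its quadratic form is nonnegative on vectors with sum zero. The notation $e^A$ means the entrywise exponential.

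The factorisation norm $\|A\|_\gamma$ is the infimum of $\max_x\|a_x\|\max_{x'}\|b_{x'}\|$ over representations $A(x,x')=\langle a_x,b_{x'}\rangle$. We use the following elementary facts.
\begin{itemize}
\item It is a norm, and it is submultiplicative for the entrywise product.
\item $\max|A|\le\|A\|_\gamma\le|X|^{1/2}\max|A|$. The first inequality is an equality if $A$ is positive semidefinite, is diagonal, or depends on only one variable.
\item $\E_x|A(x,x)|\le\|A\|_1\le\|a\|_{L^2}\|b\|_{L^2}$ for every representation. In particular $\|A\|_1\le\|A\|_\gamma$.
\end{itemize}

\noindent\textbf{Ratios of eigenvalues.} Let $\rho,\tilde\rho$ be positive semidefinite matrices with $\tr\rho=1$ and $\rho\preceq b\tilde\rho$. Take orthonormal eigenbases $(f_i)$ and $(\tilde f_k)$, with eigenvalues $r_i$ and $\tilde r_k$. Let $\Lambda(\tilde\rho,\rho)$ be the random variable equal to $\tilde r_k/r_i$ with probability $r_i|\langle\tilde f_k,f_i\rangle|^2$. It is almost surely positive, and
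\begin{equation}\label{eq:ratio}
\E\Lambda\le\tr\tilde\rho,\qquad \E\Lambda^{-1}=\tr(\rho\tilde\rho^{+}\rho)\le b .
\end{equation}
Here $^+$ is the pseudo-inverse, and the last inequality follows from $\rho^{1/2}\tilde\rho^+\rho^{1/2}\preceq bI$. We set $0^{is}=1$, so that $\rho^{is}$ is unitary for real $s$.

\medskip\noindent\textbf{Codes.} Fix $r\ge1$ and let $Q$ be a large power of two. For uniform $a\in\mathbb F_Q^r$, the random \emph{dual BCH word with parameter $r$} is
\[
\chi_x=(-1)^{\mathrm{Tr}(a_1x+a_2x^3+\dots+a_rx^{2r-1})},\qquad x\in\mathbb F_Q^* .
\]
Write $\bar\chi$ for the average of its entries. Any $2r$ entries are independent uniform signs (the BCH bound), and $\bar\chi=O(Q^{-1/2})$ whenever $a\ne0$ (the Carlitz--Uchiyama bound); see \citet[Chapters 7 and 9]{ms}. For fixed $m$, assign the coordinates to $m$ classes at random. Hoeffding's inequality and a union bound over the $Q^r$ words give a partition such that, for every $a$ and every class $I$,
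\begin{equation}\label{eq:partition}
\frac{m}{Q-1}\sum_{x\in I}\chi_x=\bar\chi+O\big(\sqrt{\log Q/Q}\big).
\end{equation}

\section{Deferred Proofs}

\subsection{Alignment and Optimality Conditions}

\begin{proof}[Proof of Proposition~\ref{prop:align}]
Each integrand is strictly decreasing in the number $u^\top v\le1$. Replacing this number by $1$ gives a lower bound, which is strict unless $u=v$ almost surely. For InfoNCE and DHEL the bound is $F(\mu)-\beta$. For SimCLR and DCL, also apply
\[
\log(2c+A+A')\ge\log2+\tfrac12\log(c+A)+\tfrac12\log(c+A')
\]
to the sums over the $u_j$ and over the $v_j$. This gives the bound $F(\mu)-\beta+\log2$. Aligned laws attain these bounds. Finally, $F$ is weakly continuous on a compact set of measures.
\end{proof}

\begin{lemma}\label{lem:iso}
If $F(\mu)\le F(\sigma)$, then $\omega(\mu)=O(d^{-1/2})$. Moreover, $G_x$ and $g$ are holomorphic on the strip $|\operatorname{Im}t|\le\pi/(2\beta)$, and $|G_x-g|=O(d^{-1/4})$ there, uniformly in $x$.
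\end{lemma}

\begin{proof}
Let $\Gamma(t_1,\dots,t_n)=\log(c+\sum_je^{\beta t_j})$ and $T_j=u^\top u_j$. All first partial derivatives at $0$ equal $g_1>0$, and $\E T_j=D_1$. Taylor's theorem gives $F(\sigma)\le\Gamma(0)+O(1/d)$.

The Hessian of $\Gamma$ in a direction $\xi$ is $\beta^2$ times the variance of a variable taking the values $0,\xi_1,\dots,\xi_n$ with weights proportional to $c,e^{\beta t_1},\dots,e^{\beta t_n}$. If $n=1$, then $c>0$, so $F(\mu)\ge\Gamma(0)+a\E T^2$ for some $a>0$. If $n\ge2$, then for small $a>0$,
\[
F(\mu)\ge\Gamma(0)+ng_1D_1+a\E(T_1-T_2)^2\ge\Gamma(0)+2a\E T^2,
\]
because $\E T_1T_2=\E(u^\top\E u)^2\le D_1$. Hence $\omega^2\le\|\E uu^\top\|_F^2=\E T^2=O(1/d)$.

On the strip $\operatorname{Re}e^{\beta t}\ge0$. Also $W_x\ge we^{-\beta}$. Thus $|G_x-g|\le e^\beta\E|W_x-w|/w=O(\E|x^\top u|)=O(\sqrt\omega)$.
\end{proof}

\begin{lemma}\label{lem:second}
If $\mu$ is a minimiser, then $\frac12\big(G_x(x^\top x')+G_{x'}(x^\top x')\big)$ is conditionally positive semidefinite on every finite subset of $\supp\mu$.
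\end{lemma}

\begin{proof}
Let $\nu$ be a signed measure of total mass zero with bounded density with respect to $\mu$. The polynomial $r\mapsto F(\mu+r\nu)$ has a local minimum at $0$, so its quadratic coefficient is nonnegative:
\[
n\iint G_x(x^\top x')\,d\nu\,d\nu+\binom n2\E\iint\log\big(W'+e^{\beta u^\top x}+e^{\beta u^\top x'}\big)\,d\nu\,d\nu\ge0 .
\]
Here $W'=c+\sum_{j\le n-2}e^{\beta u^\top u_j}$, and the second term is absent if $n=1$. By \eqref{eq:frullani}, its double integral equals $-\int_0^\infty e^{-sW'}\big(\int\phi_s(u^\top x)\,d\nu(x)\big)^2ds/s\le0$. So the first term is nonnegative. To conclude, approximate each point mass in $\supp\mu$ by the normalised restriction of $\mu$ to a small ball.
\end{proof}

\begin{lemma}\label{lem:linear}
For every law $\mu$ and every fixed integer $\ell\ge1$,
\[
F(\mu)-F(\sigma)=n\big(\E_\mu\bar G(T)-\E_\sigma\bar G(T)\big)-\mathcal Q,\qquad
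0\le\mathcal Q\le C\omega(\mu)\Big(\sum_{j=1}^{2\ell-1}D_j+\E_\mu T^{2\ell}\Big).
\]
\end{lemma}

\begin{proof}
Put $A=\E_\mu\phi_s(x^\top u)$ and $A_0=\E_\sigma\phi_s(x^\top u)$, both in $[0,1]$. By \eqref{eq:frullani},
\[
F(\mu)-F(\sigma)=-\int\!\!\int_0^\infty e^{-sc}(A^n-A_0^n)\frac{ds}s\,d\mu(x).
\]
The linear part $nA_0^{n-1}(A-A_0)$ gives the main term. What remains of $A^n-A_0^n$ lies between $0$ and $\binom n2(A-A_0)^2$.

On $[-1,1]$, the derivatives of $\phi_s$ of orders $1,\dots,2\ell$ are $O(\min(s,1/s))$. Let $\mathsf D_j=\E_\mu u^{\otimes j}-\E_\sigma u^{\otimes j}$. Taylor's theorem gives
\[
|A-A_0|\le C\min(s,1/s)\Big(\sum_{j=1}^{2\ell-1}|\langle x^{\otimes j},\mathsf D_j\rangle|+\E_\mu(x^\top u)^{2\ell}+m_{2\ell}\Big).
\]
Since $(xx^\top)^{\otimes j}\preceq xx^\top\otimes I$, we have $\int\langle x^{\otimes j},\mathsf D_j\rangle^2d\mu(x)\le\omega D_j$. Each of the last two terms is at most $\omega$ and has $\mu$-average at most $\E_\mu T^{2\ell}$. Squaring and integrating proves the bound.
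\end{proof}

\subsection{Entire Curves Through Nearly Orthogonal Sets}\label{app:curves}

Call a sequence of finite sets $X\subset\Sph$, with $d\to\infty$, \emph{$\delta$-spread} if $\log|X|/\log d\to\infty$ and $|x^\top x'|\le d^{-\delta}$ for all distinct $x,x'\in X$. Let $\Omega_j$ be the function $x\mapsto x^{\otimes j}$ on $X$. In this subsection, norms of functions are $L^2(X)$ norms, and $\approx$ means that the difference has norm $o(1)$.

\begin{lemma}\label{lem:curves}
Every $\delta$-spread sequence has a subsequence with the following property. There are linear contractions $\mathcal C_y$ of $L^2(X)$ and functions $z_y:X\to\C^d$ bounded by $1$, for $y\in\R$, such that:
\begin{enumerate}
\item[(a)] $\mathcal C_y\Omega_j\approx z_y^{\otimes j}$ for each fixed $y$ and $j\ge0$;
\item[(b)] there is an entire function $Z:\C\to L^2(X;\C^d)$ with $\|Z(\zeta)\|\le e^{2|\zeta|}$ and $Z(y)\approx z_y$ for real $y$;
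\item[(c)] $z_0(x)=x$, and $\E_x\operatorname{Re}x^\top z_1(x)\le1-\delta^2$ for large $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_j=\E_x(xx^\top)^{\otimes j}$, $S_j=-\tr\rho_j\log\rho_j$ and $h_j=S_{j+1}-S_j$. Fix $y$, put $s=y/\log d$, and define
\[
U_j=(\rho_j^{is}\otimes I)\,\rho_{j+1}^{-is},\qquad \psi_j=U_j\Omega_{j+1}.
\]
Each $U_j$ is unitary, so $\psi_j(x)$ is a unit vector. We will show that, for suitable large $j$, the map $U_j$ changes essentially only the last tensor factor.

\medskip\noindent\textbf{Part I: comparing $\psi_j$ and $\psi_{j'}$.}
Let $\mathcal G_j$ be the space of functions $A\Omega_{j+1}$, where $A$ is an operator on $(\C^d)^{\otimes(j+1)}$. Each such function has a unique representative $A$ that vanishes on $\ker\rho_{j+1}$. On these representatives define
\[
\Delta_jA=(\rho_j\otimes I)A\rho_{j+1}^+ .
\]
The $L^2$ inner product is $\langle A',A\rangle=\tr(A'^*A\rho_{j+1})$. Hence $\Delta_j$ is positive semidefinite, with quadratic form
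\begin{equation}\label{eq:form}
\langle A,\Delta_jA\rangle=\tr\big(A^*(\rho_j\otimes I)A\big).
\end{equation}
For any other representative, the right side of \eqref{eq:form} is at least as large.

Expanding in the two eigenbases shows that $\psi_j=\Delta_j^{is}\Omega_{j+1}$, and that the spectral distribution of $\Delta_j$ in the unit vector $\Omega_{j+1}$ is the law of $\Lambda_j=\Lambda(\rho_j\otimes I,\rho_{j+1})$. Since $\rho_{j+1}\preceq\rho_j\otimes I$ and $\rho_j$ is a partial trace of $\rho_{j+1}$, \eqref{eq:ratio} and the definition of $\Lambda_j$ give
\begin{equation}\label{eq:Lambda}
\E\Lambda_j\le d,\qquad\E\Lambda_j^{-1}\le1,\qquad\E\log\Lambda_j=h_j\in[0,\log d].
\end{equation}

For $j\le j'$, the map $Vf=\Omega_{j'-j}\otimes f$ is an isometry from $\mathcal G_j$ into $\mathcal G_{j'}$. It sends $A\Omega_{j+1}$ to $(I\otimes A)\Omega_{j'+1}$. Taking the partial trace over the first $j'-j$ factors in \eqref{eq:form} gives $V^*\Delta_{j'}V\preceq\Delta_j$.

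For $\lambda>0$, consider $J_j(f)=\|f-\Omega_{j+1}\|^2+\lambda^{-1}\langle f,\Delta_jf\rangle$ on $\mathcal G_j$. Its minimiser is $f_j(\lambda)=\lambda(\lambda+\Delta_j)^{-1}\Omega_{j+1}$, and its minimum is $\E[\Lambda_j/(\lambda+\Lambda_j)]$. We have $J_{j'}(Vf_j)\le J_j(f_j)$ and $J_{j'}(f)\ge J_{j'}(f_{j'})+\|f-f_{j'}\|^2$. Therefore
\[
\|Vf_j(\lambda)-f_{j'}(\lambda)\|^2\le\E\frac{\Lambda_j}{\lambda+\Lambda_j}-\E\frac{\Lambda_{j'}}{\lambda+\Lambda_{j'}}.
\]
Since $\int_0^\infty\big(\frac a{\lambda+a}-\frac1{\lambda+1}\big)\frac{d\lambda}\lambda=\log a$, integration gives
\begin{equation}\label{eq:remainder}
\int_0^\infty\|Vf_j(\lambda)-f_{j'}(\lambda)\|^2\frac{d\lambda}{\lambda}\le h_j-h_{j'} .
\end{equation}
In particular, $h_j$ is non-increasing in $j$.

Now apply to $\Delta_j$ and $\Delta_{j'}$ the Mellin formula
\[
a^{is}-1=\frac{\sin(\pi is)}\pi\int_0^\infty\lambda^{is}\Big(\frac\lambda{\lambda+1}-\frac\lambda{\lambda+a}\Big)\frac{d\lambda}\lambda,\qquad a>0.
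\]
It bounds $\|V\psi_j-\psi_{j'}\|$ by $\pi^{-1}\sinh(\pi|s|)\int_0^\infty\|Vf_j-f_{j'}\|\,d\lambda/\lambda$. By \eqref{eq:Lambda}, $\|f_j(\lambda)\|^2\le\lambda$ and $\|f_j(\lambda)-\Omega_{j+1}\|^2\le d/\lambda$ for every $j$. So each of the ranges $\lambda<1$ and $\lambda>d$ contributes at most $4$ to the integral. On $[1,d]$ use Cauchy--Schwarz and \eqref{eq:remainder}. We obtain
\begin{equation}\label{eq:stable}
\|V\psi_j-\psi_{j'}\|\le\frac{\sinh(\pi|s|)}\pi\Big(8+\sqrt{(h_j-h_{j'})\log d}\Big).
\end{equation}

\noindent\textbf{Part II: construction of $z_y$.}
Pass to a subsequence on which $h_j/\log d\to\kappa_j$ for every $j$. The numbers $\kappa_j$ decrease to a limit $\kappa$. Since
\[
S_j\ge-\log\tr\rho_j^2\ge-\log\big(|X|^{-1}+d^{-2\delta j}\big),
\]
we have $\sum_{i<j}\kappa_i\ge2\delta j$ for all $j$, and so $\kappa\ge2\delta$. Choose integers $B\to\infty$ so slowly that both $h_B/\log d$ and $h_{2B}/\log d$ tend to $\kappa$. These choices do not depend on $y$. By \eqref{eq:stable},
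\begin{equation}\label{eq:close}
\Omega_{2B-j}\otimes\psi_j\approx\psi_{2B}\qquad\text{uniformly for }B\le j\le2B.
\end{equation}

Let $P_1$ project the first $B$ tensor factors, at each point $x$, onto the line spanned by $x^{\otimes B}$. Let $P_2$ do the same for the next $B$ factors. Taking $j=B$ in \eqref{eq:close} gives $P_1\psi_{2B}\approx\psi_{2B}$. The function $\psi_{2B}$ is invariant under permutations of its first $2B$ factors, so also $P_2\psi_{2B}\approx\psi_{2B}$. Define $z_y$ by
\[
P_1P_2\psi_{2B}=\Omega_{2B}\otimes z_y .
\]
Then $z_y$ is bounded by $1$, $z_0(x)=x$, and $\psi_{2B}\approx\Omega_{2B}\otimes z_y$. By \eqref{eq:close},
\begin{equation}\label{eq:onestep}
U_j\Omega_{j+1}\approx\Omega_j\otimes z_y\qquad\text{uniformly for }B\le j\le2B.
\end{equation}

\noindent\textbf{Part III: proof of (a).}
Fix $j$. The product $U_BU_{B+1}\cdots U_{B+j-1}$, with each factor extended by the identity on later tensor factors, telescopes to $(\rho_B^{is}\otimes I)\rho_{B+j}^{-is}$. Applying \eqref{eq:onestep} $j$ times gives
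\begin{equation}\label{eq:manysteps}
(\rho_B^{is}\otimes I)\rho_{B+j}^{-is}\Omega_{B+j}\approx\Omega_B\otimes z_y^{\otimes j}.
\end{equation}
We replace $\rho_{B+j}^{-is}$ by an operator that does not depend on $j$. Let $\mathsf K_j$ be the operator on $L^2(X)$ with kernel $(x^\top x')^{B+j}$. It commutes with $\rho_{B+j}$, and $\mathsf K_j\Omega_{B+j}=\rho_{B+j}\Omega_{B+j}$. Hence $\mathsf K_j^{-is}\Omega_{B+j}=\rho_{B+j}^{-is}\Omega_{B+j}$.

Put $\mathsf K=\sum_{i\ge0}2^{-i-1}\mathsf K_i$ and $\Lambda=\Lambda(\mathsf K,\mathsf K_j)$. Both operators have trace one, and $\mathsf K_j\preceq2^{j+1}\mathsf K$. Every operator $A$ on $L^2(X)$ satisfies $\|A\Omega_{B+j}\|^2=\tr(A\mathsf K_jA^*)$. Using $\log^2a\le a+1/a$ and \eqref{eq:ratio}, we get
\[
\|(\mathsf K^{-is}-\mathsf K_j^{-is})\Omega_{B+j}\|^2=\E|\Lambda^{is}-1|^2\le s^2\,\E\log^2\Lambda\le s^2(1+2^{j+1})\to0 .
\]
Let $\iota f=\Omega_B\otimes f$, which is an isometry, and define $\mathcal C_y=\iota^*\rho_B^{is}\mathsf K^{-is}\iota$. This is a contraction of $L^2(X)$, and \eqref{eq:manysteps} gives (a).

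\medskip\noindent\textbf{Part IV: proof of (b) and (c).}
Let $L=\log\Lambda_{2B}/\log d$. By \eqref{eq:Lambda}, $\E L\to\kappa$ and $\Prob(|L|>1+r)\le2d^{-r}$ for $r>0$. Define $Z(\zeta)$ by
\[
\Omega_{2B}\otimes Z(\zeta)=P_1P_2\,\Delta_{2B}^{i\zeta/\log d}\,\mathbf 1_{[d^{-2},d^2]}(\Delta_{2B})\,\Omega_{2B+1}.
\]
This function is entire and has norm at most $e^{2|\zeta|}$. For real $y$, $\|Z(y)-z_y\|^2\le\Prob(|L|>2)\le2/d$. This proves (b).

Finally, $\E_xx^\top z_1(x)=\langle\Omega_{2B+1},\Delta_{2B}^{i/\log d}\Omega_{2B+1}\rangle=\E e^{iL}$. Since $1-\cos a\ge a^2/3$ for $|a|\le2$,
\[
\E(1-\cos L)\ge\tfrac13\big(\E[L\mathbf 1_{|L|\le2}]\big)^2\to\kappa^2/3>\delta^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:rigid}
Let $\alpha_0,\alpha_1,b,\delta>0$ and $E(x,x')=\alpha_0+\alpha_1e^{bx^\top x'}$. There is no $\delta$-spread sequence carrying real positive semidefinite kernels $K$ with $\|e^K-E\|_\gamma\to0$.
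\end{proposition}

\begin{proof}
Suppose there is one, and pass to the subsequence of Lemma~\ref{lem:curves}.

\medskip\noindent\textbf{Part I: an approximate entire identity.}
Write $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$. The features $\Phi$ are uniformly bounded, because the diagonal of $e^K$ is. The kernel $E$ has the feature map
\[
\mathsf e(z)=\Big(\sqrt{\alpha_0},\ \big(\sqrt{\alpha_1b^j/j!}\;z^{\otimes j}\big)_{j\ge0}\Big),
\]
which is entire on $\C^d$. Let $\Xi$ be a feature map for the operator absolute value $|e^K-E|$, so that $\|\Xi\|^2=\|e^K-E\|_1\to0$. By the Schur product theorem,
\[
K\preceq e^K\preceq E+|e^K-E| .
\]
Hence $(\mathsf e(x),\Xi(x))\mapsto\Phi(x)$ extends to a linear contraction $\mathsf A$. Put $\mathsf f(z)=\mathsf A(\mathsf e(z),0)$. Then $\mathsf f$ is entire, $\|\mathsf f(z)\|\le\|\mathsf e(z)\|$ pointwise, and $\mathsf f\approx\Phi$ on $X$. For $z\in\C^d$ and $x'\in X$ define
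\[
H(z,x')=\exp\langle\mathsf f(x'),\mathsf f(z)\rangle-\alpha_0-\alpha_1e^{bx'^\top z}.
\]
The feature map $\xi\mapsto(\xi^{\otimes j}/\sqrt{j!})_j$ of the exponential kernel is Lipschitz on bounded sets, with a dimension-free constant. It follows that the restriction of $H$ to $X\times X$ satisfies $\|H\|_1\to0$.

Expand $H(z,x')=\sum_j\langle H_j(x'),z^{\otimes j}\rangle$. The degree-$j$ coefficient of $\langle\mathsf f(x'),\mathsf f(z)\rangle$ has norm $O(\sqrt{b^j/j!})$, and norms multiply under tensor products. Thus $\|H_j(x')\|\le a_j$ for all $x'$, where $\sum_ja_jr^j$ is an entire series independent of $d$. In particular, $H(\cdot,x')$ is uniformly Lipschitz on bounded sets.

\medskip\noindent\textbf{Part II: moving the identity along the curves.}
The kernel of the operator $\mathcal C_yH$ has diagonal $\sum_j\langle H_j(x),(\mathcal C_y\Omega_j)(x)\rangle$. Therefore
\[
\E_x|H(z_y(x),x)|\le\|\mathcal C_yH\|_1+\sum_ja_j\|\mathcal C_y\Omega_j-z_y^{\otimes j}\|\to0,
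\]
by (a) and dominated convergence. Write $Z_x(\zeta)=Z(\zeta)(x)$. By (b) and dominated convergence in $y$,
\begin{equation}\label{eq:identity}
\int_0^1\min\big(1,|H(Z_x(y),x)|\big)\,dy\to0
\end{equation}
in probability over $x$. Likewise $Z_x(0)-x$ and $Z_x(1)-z_1(x)$ tend to zero in probability.

The variable $1-\operatorname{Re}x^\top z_1(x)$ lies in $[0,2]$. By (c), it is at least $\delta^2/2$ with probability at least $\delta^2/4$. By (b) and Markov's inequality there is a constant $C$ such that, with probability at least $1-\delta^2/8$,
\begin{equation}\label{eq:bounded}
\int_\C\|Z_x(\zeta)\|^2e^{-|\zeta|^2}\,dA(\zeta)\le C .
\end{equation}
We can therefore choose one point $x$ for each large $d$ so that \eqref{eq:identity} and \eqref{eq:bounded} hold, $x^\top Z_x(0)\to1$, and $\limsup\operatorname{Re}x^\top Z_x(1)\le1-\delta^2/2$.

\medskip\noindent\textbf{Part III: the contradiction.}
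By \eqref{eq:bounded} and subharmonicity, $Z_x$ is bounded on compact sets, uniformly in $d$. So the scalar entire functions $x^\top Z_x(\zeta)$ and $\langle\mathsf f(x),\mathsf f(Z_x(\zeta))\rangle$ are locally uniformly bounded. By Montel's theorem they converge along a subsequence to entire functions $\phi$ and $h$. We have $\phi(0)=1\ne\phi(1)$. By \eqref{eq:identity},
\[
e^{h}=\alpha_0+\alpha_1e^{b\phi}
\]
on $[0,1]$, and hence on $\C$. The left side never vanishes. Thus the nonconstant entire function $\phi$ omits all the values $(\log(\alpha_0/\alpha_1)+(2k+1)\pi i)/b$, $k\in\mathbb Z$. This contradicts Picard's theorem.
\end{proof}

\subsection{Information Collapse}\label{app:collapse}

\begin{lemma}\label{lem:few}
Fix $\varepsilon\in(0,1)$ and $\delta>0$. There is $C$ such that the following holds for all large $d$. Let $\mu$ be a minimiser and $o\in\R^d$. Suppose that the points $x_i=o+r_ie_i$ lie in $\supp\mu$, where $r_i\in[\varepsilon,1]$, $\|e_i\|=1$, and $|e_i^\top e_j|\le d^{-\delta}$ for $i\neq j$. Then there are at most $d^C$ such points.
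\end{lemma}

\begin{proof}
Otherwise, for every positive integer $p$ there is such a family with more than $d^{2p}$ points in some dimension $d\ge e^{p^2}$. Let $p\to\infty$ and put $N=d^p$. By the pigeonhole principle we can keep points $x_0,\dots,x_N$ whose radii are within $1/N$ of one number $r\in[\varepsilon,1]$. With $t_{ij}=e_i^\top e_j$,
\[
x_i^\top x_j=1-\tfrac12\|x_i-x_j\|^2=1-r^2+r^2t_{ij}+O(1/N).
\]
Put $\tilde g(t)=g(1-r^2+r^2t)$ and $\eta_i(t)=(G_{x_i}-g)(1-r^2+r^2t)$. The functions $G_x$ are $\beta$-Lipschitz on $\R$. So the conditionally positive semidefinite matrix of Lemma~\ref{lem:second} has entries
\[
A_{ij}=\tilde g(t_{ij})+\tfrac12\big(\eta_i(t_{ij})+\eta_j(t_{ij})\big)+O(1/N).
\]

Let $\varrho=\min(1,\pi/(2\beta))$. By Lemma~\ref{lem:iso} and Cauchy's estimate, $\eta_i(1)=O(d^{-1/4})$ and the Taylor coefficients of $\eta_i$ satisfy $\eta_{i,k}=O(d^{-1/4}\varrho^{-k})$. Take $J=\lceil2p/\delta\rceil=o(\log d)$. For $i\ne j$, the terms of degree above $J$ sum to $O(1/N)$. Hence the matrix $(\eta_i(t_{ij}))$ is the sum of $\big(\sum_{k\le J}\eta_{i,k}t_{ij}^k\big)$, a diagonal matrix with entries $O(d^{-1/4}J\varrho^{-J})$, and a matrix with entries $O(1/N)$. It follows that
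\[
\|A-(\tilde g(t_{ij}))\|_\gamma=O\big(d^{-1/4}J\varrho^{-J}+N^{-1/2}\big)=o(1).
\]

The matrix $K_{ij}=A_{ij}-A_{i0}-A_{0j}+A_{00}$, $1\le i,j\le N$, is positive semidefinite with bounded diagonal, so $\|K\|_\gamma=O(1)$. Also $A_{i0}=\tilde g(0)+o(1)$ uniformly in $i\ge1$, and $A_{00}=\tilde g(1)+o(1)$. So $K$ is within $o(1)$ of $\big(\tilde g(t_{ij})+\tilde g(1)-2\tilde g(0)\big)$ in the norm $\|\cdot\|_\gamma$. By submultiplicativity we may exponentiate:
\[
\big\|e^K-(\alpha_0+\alpha_1e^{bt_{ij}})\big\|_\gamma\to0 .
\]
Here $b=\beta r^2$, and $\alpha_0,\alpha_1$ are positive continuous functions of $r\in[\varepsilon,1]$. Along a subsequence the three parameters converge. We may replace them by their limits, since $\|(e^{bt_{ij}}-e^{b't_{ij}})\|_\gamma\le|e^b-e^{b'}|$. The sets $\{e_1,\dots,e_N\}$ are $\delta$-spread, which contradicts Proposition~\ref{prop:rigid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
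Assume $\varepsilon<1$. Apply Lemma~\ref{lem:few} with $\delta/3$ in place of $\delta$, and put $\vartheta=d^{-\delta/3}$.

Consider a closed ball with centre $o$ and radius $r\in(\varepsilon,1]$. Among the points of $\supp\mu$ in this ball at distance at least $\varepsilon$ from $o$, choose a maximal family whose directions $e_i$ satisfy $|e_i^\top e_j|\le\vartheta$. It has at most $d^C$ members. By maximality, each of the points $x$ under consideration has $\pm e_i^\top(x-o)\ge\varepsilon\vartheta$ for some $i$ and some sign. Then
\[
\|x-(o\pm\varepsilon\vartheta e_i)\|^2\le r^2-\varepsilon^2\vartheta^2 .
\]
So the part of the support inside the ball is covered by $2d^C+1$ balls of squared radius $\max(\varepsilon^2,r^2-\varepsilon^2\vartheta^2)$.

Start from the unit ball and repeat this step $\lceil(\varepsilon\vartheta)^{-2}\rceil$ times. We obtain a cover by balls of radius $\varepsilon$, whose number is at most $\exp(O(d^{2\delta/3}\log d))\le\exp(d^\delta)$.
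\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:JL}]
Assume $\varepsilon<1$. Cover the support by $\exp(d^{\delta/2})$ balls of radius $\varepsilon/4$ that meet it, and send each point to the centre of a ball containing it. This changes distances by at most $\varepsilon/2$. By \citet{jl}, any $N$ points embed in dimension $O(\varepsilon^{-2}\log N)$ with distances preserved up to a factor $1\pm\varepsilon/6$. Apply this to the centres, whose distances are at most $3$.
\end{proof}

\subsection{The Order of a Loss}\label{app:order}

\begin{lemma}\label{lem:taylor}
We have $2\le k^*<\infty$ and $g_1,\dots,g_{k^*}>0$. If $\tau$ is regular, there is $a>0$ such that $R_{2\ell-1}(t)\ge at^{2\ell}$ on $[-1,1]$.
\end{lemma}

\begin{proof}
The function $q=g'/\beta$ takes values in $(0,1)$ and solves $q'=\beta q(1-q)$. Thus $g_1,g_2>0$ and $R_1>0$ on $(0,1]$, so $k^*\ge2$.

\medskip\noindent\textbf{Part I: $t>0$.}
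Let $2\le k<k^*$ and suppose that $g_1,\dots,g_k>0$. The Taylor polynomial $P$ of $q$ of degree $k-1$ then has positive coefficients. The function $Y=q-P=R_k'/\beta$ satisfies
\[
Y'=\beta(1-q-P)Y+\big[\beta(P-P^2)-P'\big].
\]
Since $Y=O(t^k)$, the bracket equals $t^{k-1}b(t)$ for a polynomial $b$, and $b(0)$ is a positive multiple of $g_{k+1}$. The other coefficients of $b$ come from $-\beta P^2$, so $b$ is strictly decreasing on $[0,\infty)$. With a positive integrating factor $I$ we have $(IY)'=It^{k-1}b$.

If $g_{k+1}\le0$, this makes $Y$ negative on $(0,\infty)$, so $R_k(1)<0$, contrary to $k<k^*$. Hence $g_{k+1}>0$. Now $Y$ is positive at first and changes sign at most once, so $R_k$ increases and then possibly decreases. For regular $\tau$ we have $R_k(1)>0$, and therefore $R_k>0$ on $(0,1]$.

By induction these conclusions hold for all $k<k^*$, including $k=2\ell-1$. If $k^*$ were infinite, all $g_j$ with $j\ge1$ would be positive. The radius of convergence is finite because $g'$ has complex poles. By Pringsheim's theorem $g$ would then have a positive real singularity, and it has none.

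\medskip\noindent\textbf{Part II: $t<0$.}
Write $g^{(j)}=\beta^jp_j(q)$, where $p_2=q(1-q)$ and $p_{j+1}=q(1-q)p_j'$. By Rolle's theorem and induction, $p_j$ has degree $j$ and $j$ simple roots in $[0,1]$, including both endpoints, and $p_j'(0)=1$. Let $r_j$ be its least positive root. Then $r_{j+1}<r_j$, and $p_{j+1}\le0$ on $[r_{j+1},r_j]$.

Since $g_2,\dots,g_{2\ell}>0$, induction gives $q(0)<r_{2\ell}$. As $q$ is increasing, $g^{(2\ell)}>0$ on $[-1,0]$, and so $R_{2\ell-1}>0$ on $[-1,0)$. The continuous function $R_{2\ell-1}(t)/t^{2\ell}$, equal to $g_{2\ell}$ at $0$, is therefore positive on $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
(1) Let $E_k(x)=\sum_{j>k}x^j/j!$. For $w>e^\beta$, expanding the logarithm gives
\[
R_k(1)=\frac{E_k(\beta)}w\Big(1+\sum_{m\ge2}(-1)^{m+1}b_m\Big),\qquad b_m=\frac{E_k(m\beta)}{mw^{m-1}E_k(\beta)},
\]
and $m^kw^{1-m}\le b_m\le e^{m\beta}m^kw^{1-m}$. If $2^k\le4w$, then $\sum_{m\ge3}b_m\le\sum_{m\ge3}m^2e^{m\beta}w^{1-m+\log_2m}$, which tends to zero as $w\to\infty$. So for large $w$ we have $R_k(1)>0$ when $2^k\le e^{-2\beta}w/2$, and $R_k(1)<0$ when $2w\le2^k\le4w$. Since $w=M+O(1)$, the claim follows.

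(2) If $c=0$, then $w$ is fixed, $g_2$ is a positive multiple of $\beta^2$, and the other terms of $R_2(1)$ are $O(\beta)$. Hence $R_2(1)\to-\infty$.

Otherwise put $\lambda=e^\beta/w$, which tends to $1$ for InfoNCE and to $2$ for SimCLR. On the complex disc $|t|\le1/2$ we have $g(t)=\log w+\lambda e^{\beta(t-1)}+O(e^{-\beta})$. By Cauchy's estimate, the error contributes $O(2^ke^{-\beta})$ to the Taylor polynomial of degree $k$ at $t=1$. So, uniformly for $k\le1.2\beta$,
\begin{equation}\label{eq:poisson}
R_k(1)=\log(1+\lambda)-\lambda\,\Prob(\mathrm{Poisson}(\beta)\le k)+o(1).
\end{equation}
The central limit theorem locates the first sign change.
\end{proof}

For fixed $M$ and $k$, the number $R_k(1)$ is a real-analytic function of $\beta$. It is not identically zero: for $c>0$ use \eqref{eq:poisson}, and for $c=0$ note that $\log(w+e^\beta)$ is not a polynomial in $\beta$. Hence only countably many temperatures are not regular.

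\subsection{Distributions That Improve on the Uniform One}\label{app:codes}

In this subsection $k=k^*$. Fix $t_0\in(0,1)$ with $R_k(t_0)<0$, and put $R(t)=R_k(t_0t)$. Thus $R(1)<0$ and $R(t)=O(|t|^{k+1})$ on $[-1,1]$.

\begin{lemma}\label{lem:code}
For every large power of two $Q$ there is a random vector $\chi$, uniform on a subgroup of $\{\pm1\}^{Q-1}$, any $k$ of whose entries are independent uniform signs. There is also an event $\mathcal E$ of probability $Q^{-\ell}$ such that, as $Q\to\infty$, we have $\bar\chi=o(1)$ uniformly outside $\mathcal E$ and $\limsup\E[R(\bar\chi)\mid\mathcal E]<0$.
\end{lemma}

\begin{proof}
If $k=2\ell$, take the dual BCH word with parameter $\ell$ and $\mathcal E=\{a=0\}$.

Let $k=2\ell+1$. We first build a vector $\xi$ of fixed length. Take a dual BCH word $\chi^0$ with parameter $k$ over $\mathbb F_{Q_0}$, and two classes $I_1,I_2$ satisfying \eqref{eq:partition}. Put $\xi_{(x,x')}=\chi^0_x\chi^0_{x'}$ for $(x,x')\in I_1\times I_2$. A product of $k$ entries of $\xi$, with repetitions allowed, contains an odd number of factors from $I_1$. It is therefore a nonempty product of at most $2k$ distinct entries of $\chi^0$, and has mean zero.

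The average $\bar\xi$ is the product of the two class averages. It equals $1$ with probability $Q_0^{-k}$ and is $O(\log Q_0/Q_0)$ otherwise. Hence
\[
\E R(\bar\xi)=Q_0^{-k}R(1)+O\big((\log Q_0/Q_0)^{k+1}\big)<0
\]
for a large $Q_0$, which we now fix.

Take an independent dual BCH word $\chi^1$ with parameter $\ell$ over $\mathbb F_Q$. Partition its coordinates as in \eqref{eq:partition}, with one class for each entry of $\xi$, and put $\chi_x=\chi^1_x\,\xi_{\mathrm{class}(x)}$. A nonempty product of at most $2\ell$ distinct entries has mean zero because of $\chi^1$. A product of $k$ entries has mean zero because of $\xi$. The vector $\chi$ is a homomorphic image of a uniform group element, so it is uniform on a subgroup.

Let $\mathcal E$ be the event that all coefficients of $\chi^1$ vanish. By \eqref{eq:partition}, $\bar\chi=\bar\xi+o(1)$ on $\mathcal E$ and $\bar\chi=o(1)$ outside it.
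\end{proof}

\begin{proposition}\label{prop:upper}
There is $a>0$ such that $\min F\le F(\sigma)-ad^{-\ell}$ for all large $d$.
\end{proposition}

\begin{proof}
\textbf{Part I: construction.}
Let $L$ be a large constant, and let $Q$ be the least power of two with $Q-1\ge Ld$. Split the $Q-1$ coordinates into groups $I_1,\dots,I_d$ whose sizes differ by at most one, and put $\alpha^2=t_0d/(Q-1)$. Let $\varsigma$ be a vector of independent uniform signs. As $L\to\infty$, the moments of $\alpha\sum_{x\in I_i}\varsigma_x$ tend to those of $N(0,t_0)$, uniformly in $i$ and $d$.

We claim that, for large $L$, there are independent, uniformly bounded variables $N_i$ such that $\alpha\sum_{x\in I_i}\varsigma_x+N_i$ has the first $2k$ moments of $N(0,1)$. The required moments of $N_i$ solve a triangular system, and they tend to the moments of $N(0,1-t_0)$. Gauss quadrature realises the latter with positive weights on $2k+1$ fixed nodes. The Vandermonde matrix of these nodes is invertible, so nearby moments are also realised with positive weights. This proves the claim, and we fix such an $L$.

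With $\chi$ from Lemma~\ref{lem:code}, define
\[
Y_i=\alpha\sum_{x\in I_i}\varsigma_x\chi_x+N_i,\qquad Y_i'=\alpha\sum_{x\in I_i}\varsigma_x\chi'_x+N_i'.
\]
The primed variables are independent copies, and $\varsigma$ is shared. Given $\varsigma$, the vectors $Y$ and $Y'$ are independent and identically distributed. Let $\mu_\varsigma$ be the conditional law of $Y/\|Y\|$, taken to be a fixed unit vector if $Y=0$. The entrywise product $\chi''=\chi\chi'$ has the law of $\chi$. Below, $\mathcal E$ is the event of Lemma~\ref{lem:code} for $\chi''$.

\medskip\noindent\textbf{Part II: moments.}
We show that every polynomial in $(Y,Y')$ of degree at most $2k$ has the same expectation as for two independent standard Gaussian vectors. Consider a monomial $P(Y)P'(Y')$. Average over the noise, and expand the two factors as multilinear polynomials in the signs $\varsigma\chi$ and $\varsigma\chi'$, with coefficients $\hat P(S)$ and $\hat P'(S)$. Averaging over $\varsigma$ leaves
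\[
\sum_S\hat P(S)\hat P'(S)\prod_{x\in S}\chi''_x ,
\]
where only sets with $|S|\le\min(\deg P,\deg P')\le k$ occur. Averaging over $\chi''$ leaves only $S=\emptyset$. That term is the product of the two Gaussian moments, by Part I.

\medskip\noindent\textbf{Part III: the gain.}
Put
\[
\mathbf s=\Big(\frac{Y^\top Y'}d,\ \frac{\|Y\|^2}d-1,\ \frac{\|Y'\|^2}d-1\Big),\qquad
\Gamma(\mathbf s)=\bar G\Big(\frac{s_1}{\sqrt{(1+s_2)(1+s_3)}}\Big).
\]
Let $\mathcal R$ be $\Gamma$ minus its Taylor polynomial of degree $k$ at $0$. By Lemma~\ref{lem:iso}, $\bar G\to g$ together with all derivatives, uniformly on $\R$. By Part II, the Taylor polynomial has its Gaussian expectation, and $\E\|\mathbf s\|^{2\ell}=O(d^{-\ell})$ because $2\ell\le k$. For independent Gaussian vectors, $\E\Gamma=\E_\sigma\bar G(T)$ and $\E\mathcal R=O(d^{-(k+1)/2})=o(d^{-\ell})$.

Given $\chi''$, the pairs $(Y_i,Y_i')$ are independent and uniformly bounded, and $\mathbf s$ has mean $(t_0\bar\chi'',0,0)$. By Hoeffding's inequality, $\mathbf s$ is within $d^{-1/3}$ of this mean except with probability $e^{-\Omega(d^{1/3})}$. The exceptional event, which contains the cases $Y=0$ and $Y'=0$, contributes $o(d^{-\ell})$ because all integrands are bounded. Apart from it, $|\mathcal R(\mathbf s)|=O(\|\mathbf s\|^{k+1})=o(1)\|\mathbf s\|^{2\ell}$ outside $\mathcal E$, and $\mathcal R(\mathbf s)=R(\bar\chi'')+o(1)$ on $\mathcal E$. Hence
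\[
\E_\varsigma\E_{\mu_\varsigma}\bar G(T)-\E_\sigma\bar G(T)=Q^{-\ell}\,\E[R(\bar\chi'')\mid\mathcal E]+o(d^{-\ell})\le-ad^{-\ell}
\]
for some $a>0$. Some value of $\varsigma$ does at least as well as the average. Lemma~\ref{lem:linear}, with $\mathcal Q\ge0$, finishes the proof.
\end{proof}

\subsection{Minima of the Expected Loss}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Part I: the optimal value.}
Let $\mu$ be a minimiser. By Lemma~\ref{lem:iso}, $\omega(\mu)\to0$, the Taylor coefficients of $\bar G$ converge to those of $g$, and the remainder of $\bar G$ after degree $2\ell-1$ is $R_{2\ell-1}(t)+o(1)t^{2\ell}$, uniformly on $[-1,1]$. By Lemma~\ref{lem:taylor}, $t^{2\ell}=O(R_{2\ell-1}(t))$. Lemma~\ref{lem:linear} therefore gives
\begin{equation}\label{eq:master}
\frac{F(\mu)-F(\sigma)}n=\sum_{j=1}^{2\ell-1}(g_j+o(1))D_j+(1+o(1))\,\E_\mu R_{2\ell-1}(T)-(g_{2\ell}+o(1))\,m_{2\ell}.
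\end{equation}
For large $d$, every term on the right except the last is nonnegative. So $F(\mu)\ge F(\sigma)-O(d^{-\ell})$. Together with Proposition~\ref{prop:upper}, this proves (1).

\medskip\noindent\textbf{Part II: moments.}
The left side of \eqref{eq:master} is at most $-ad^{-\ell}/n$. Hence $D_j=O(d^{-\ell})$ for $j<2\ell$, and there is $\eta\in(0,1/4)$ such that, for large $d$,
\begin{equation}\label{eq:deficit}
\E_\mu R_{2\ell-1}(T)\le(1-4\eta)\,g_{2\ell}\,m_{2\ell}.
\end{equation}
By Lemma~\ref{lem:taylor}, $\E T^{2\ell}=O(d^{-\ell})$, which also bounds $D_j$ for every $j\ge2\ell$. So $\sqrt d\,T$ is tight, and its powers below $2\ell$ are uniformly integrable. Since $d^{j/2}D_j\to0$ for $j<2\ell$, every weak limit has the first $2\ell-1$ Gaussian moments.

The nonnegative functions $d^\ell R_{2\ell-1}(y/\sqrt d)$, $|y|\le\sqrt d$, converge locally uniformly to $g_{2\ell}y^{2\ell}$. By Fatou's lemma and \eqref{eq:deficit}, the moment of order $2\ell$ of any weak limit is at most $(1-4\eta)(2\ell-1)!!$. This proves (2).

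\medskip\noindent\textbf{Part III: clusters.}
Choose $\theta\in(0,1)$ so that $R_{2\ell-1}(t)\ge(1-\eta)g_{2\ell}t^{2\ell}$ for $|t|\le\theta$. Let
\[
A=\big\{x:\ \mu\{u:|x^\top u|>\theta\}\le\eta\,m_{2\ell}\big\}.
\]
Applying \eqref{eq:defect} to $\mu$ conditioned on $A$ gives $\E[T^{2\ell}\mathbf 1_{u,u'\in A}]\ge\mu(A)^2m_{2\ell}$. Pairs with $|T|>\theta$ contribute at most $\eta\,m_{2\ell}$ to this expectation. Since $R_{2\ell-1}\ge0$, \eqref{eq:deficit} implies
\[
1-4\eta\ge(1-\eta)(\mu(A)^2-\eta)\ge\mu(A)^2-2\eta .
\]
Thus $\mu(A^c)\ge\eta$, and $\Prob(|T|>\theta)\ge\eta^2m_{2\ell}$. Markov's inequality for $T^{2\ell}$ gives the matching upper bound.

Draw $\lceil1/(\eta\,m_{2\ell})\rceil$ independent points from $\mu$, and take the caps centred at these points and at their antipodes. Each point of $A^c$ is covered with probability at least $1-1/e$. So some choice of $O(d^\ell)$ caps covers mass at least $p=\eta/2$.

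Conversely, fix any $\theta,p\in(0,1)$, and suppose that $N$ caps with centres $x_i$ cover mass $p$. Split their union into disjoint sets $A_i$, with $A_i$ inside the $i$-th cap. Then
\[
\E T^{2\ell}\ge\sum_i\Big\|\int_{A_i}u^{\otimes2\ell}d\mu\Big\|^2\ge\sum_i\Big(\int_{A_i}(x_i^\top u)^{2\ell}d\mu\Big)^2\ge\frac{\theta^{4\ell}p^2}{N}.
\]
Hence $N=\Omega(d^\ell)$, which completes (3).
\end{proof}

\end{document}
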